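# The Price of Myopia in Multi-Stage Rehearsal for Convex Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-stage rehearsal (MSR) addresses the avoiding undesired future (AUF) problem by choosing alterations one at a time, scoring each as if no other would follow. We study the cost of this myopia in known linear models with log-concave noise, a convex desired region, one prescribed actionable variable at each of $M$ stages, and exactly computed probabilities. We construct linear Gaussian instances on which a single decision succeeds with probability $0.99$ while MSR succeeds with probability $e^{-(1/2+o(1))M^2}$. This exponent is the worst possible when ranges are unrestricted, the actionable variables are Gaussian and unconfounded, and competing policies are discounted for atypical alterations. Without the discount, the loss is unbounded already for two stages.

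For bounded ranges, we show that rehearsing later alterations uniformly at random comes within a factor $M^{(1+o(1))M}$ of the optimal sequential policy, and within $e$ for two stages. Every smooth rehearsal distribution fixed in advance has worst-case factor at least $\max\{M!,e\}$. Both guarantees assume that the rehearsed process succeeds with positive probability, and neither depends on the number of variables or on the coefficients.

## 1 Introduction

"Life can only be understood backwards, but it must be lived forwards," runs a well-known paraphrase of Kierkegaard. An agent facing the *avoiding undesired future* (AUF) problem [Zhou, 2022; Qin *et al.*, 2023] has to look in both directions. It must infer what lies behind its observations, and it must act before knowing what it will do next.

Tao *et al.* [2025] formulated multi-stage AUF and proposed *multi-stage rehearsal* (MSR). Looking backwards, MSR is exact, since retrospective inference gives the posterior of the noise. Looking forwards, it is myopic. It scores a candidate alteration on a model in which all later actionable variables still follow their own equations. Tao *et al.* bound the running time and give a condition under which new observations improve prediction. Their analysis leaves open how far the success probability of MSR is from the best achievable.

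Myopia matters because it favors alterations that leave *many* adequate follow-ups, although the agent needs only one. A retailer may prefer a mediocre campaign that works with almost any discount to an excellent campaign that requires a particular discount. The good follow-ups can form an arbitrarily thin set, so one might expect that no guarantee is possible. We show that convexity limits the damage, and we determine the limit up to lower-order terms in the exponent. For convex linear models with one prescribed variable per stage, our contributions are the following.

- We construct linear Gaussian instances on which MSR is worse than a single decision by a factor $e^{(1/2+o(1))M^2}$.
- We prove a matching guarantee for MSR against a discounted optimum, for unrestricted ranges and unconfounded Gaussian actionable variables. Some discount is necessary.
- For bounded ranges, we prove that uniform rehearsal is within a factor $M^{(1+o(1))M}$ of the undiscounted optimum, and within $e$ when $M=2$. Hidden variables and confounding are allowed.
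- We prove that no smooth rehearsal distribution fixed in advance guarantees a factor below $\max\{M!,e\}$.

## 2 Background

In this section, we describe the models and the decision problem. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\lambda=\varphi/\Phi$. We use the standard facts $\lambda(u)>\max\{0,-u\}$ and $-1<\lambda'(u)<0$. Logarithms are natural.

### 2.1 Structural Rehearsal Models

A linear structural rehearsal model has equations $\mathbf v=\Lambda\mathbf v+\boldsymbol\epsilon$, and an alteration $Rh(A=a)$ replaces the equation of $A$ by the constant $a$ [Qin *et al.*, 2023]. There are $M\ge2$ stages. At stage $m$, the agent observes a possibly empty vector $O_m$. It then alters a prescribed real variable $A_m$ to a value in a closed interval $\Delta_m$ of positive length.

After the alterations $a=(a_1,\dots,a_M)$, the observations $O=(O_1,\dots,O_M)$ and the outcome $Y$ take the form
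$$O=Ba+C\epsilon+b,\qquad Y=B'a+C'\epsilon+b'. \tag{1}$$
Some equations may be noise-free, in which case they contribute no coordinate to $\epsilon$. We call an instance **convex** if

1. $\epsilon$ has a log-concave density and $C$ has full row rank;
2. $O_m$ does not depend on $a_m,\dots,a_M$;
3. the desired region $\mathcal S$ is closed and convex.

Gaussian noise is a special case. The noise may be correlated, and any number of variables may remain hidden.

### 2.2 The Multi-Stage AUF Problem

A policy $\pi$ chooses $a_m\in\Delta_m$ as a measurable function of $(o_1,a_1,\dots,o_m)$. Its success probability is $J(\pi)=\mathbb P_\pi(Y\in\mathcal S)$, and $\mathrm{OPT}=\sup_\pi J(\pi)$. A *single decision* fixes all the alterations at once.

We call the actionable variables **unconfounded Gaussian** if, when left alone, they follow
$$A_m=\mu_m(o_1,a_1,\dots,o_m)+\sigma_m\zeta_m, \tag{2}$$
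while Eq. (1) continues to hold. Here $\mu_m$ is affine, $\sigma_m>0$, and the $\zeta_m$ are standard normal, independent of each other and of the noise entering Eq. (1). An alteration then has the standardized value $z_m=(a_m-\mu_m)/\sigma_m$, and we define the *discounted optimum*
$$\mathrm{OPT}^\circ=\sup_\pi\ \mathbb E_\pi\Big[\mathbf 1(Y\in\mathcal S)\,e^{-\frac12\sum_m z_m^2}\Big].$$
In particular, $\mathrm{OPT}^\circ\ge e^{-Mr^2/2}J(\pi)$ for every policy that stays within $r$ standard deviations of the natural means.

## 3 The Proposed Approach

In this section, we place MSR in a family of myopic rules, show two ways in which it can fail, and single out the member of the family that we propose to use.

### 3.1 Myopic Rehearsal

A *rehearsal distribution* $\nu$ specifies how the later actionable variables are drawn when a candidate is scored. A *myopic policy* for $\nu$ chooses at stage $m$ a maximizer over $\Delta_m$ of
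$$Q_m(t)=\mathbb P\big(Y\in\mathcal S\mid \text{history},\ Rh(A_m=t),\ (A_{m+1},\dots,A_M)\sim\nu\big). \tag{3}$$
MSR is the case in which the later variables follow their own equations [Tao *et al.*, 2025, Eq. (5) and Algorithm 1].

Throughout, the model is correct, Eq. (3) is evaluated exactly, and its maximum is assumed to be attained. All results hold for every measurable way of breaking ties. Any loss is therefore due to myopia alone.

### 3.2 Two Failures of MSR

**Proposition 1.** *For $M=2$, there are convex linear Gaussian instances with unconfounded Gaussian actionable variables, $\mathrm{OPT}=1$, and $J(\mathrm{MSR})$ arbitrarily small. This holds both with bounded ranges and with $\Delta_1=\Delta_2=\mathbb R$.*

*Proof.* Let $A_1,A_2,\epsilon_0$ be independent standard normals, let $Y_m=A_m$ for $m=1,2$, and let there be no observations.

For bounded ranges, take $\Delta_1=[0,1]$, $\Delta_2=[-\frac12,\frac12]$ and $\mathcal S=\{|y_2-y_1|\le\eta y_1\}$ with $0<\eta<\frac12$. Then $Q_1(t)=\Phi((1+\eta)t)-\Phi((1-\eta)t)$. This increases on $[0,1]$, because $\log\frac{1+\eta}{1-\eta}>2\eta t^2$. So MSR chooses $a_1=1$, after which no feasible $a_2$ succeeds. Leaving $A_2$ alone would succeed with probability less than $\eta$. The decision $(\frac14,\frac14)$ always succeeds.

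For unrestricted ranges, add $Y_0=\epsilon_0-\beta A_1$ with $\beta=\lambda(0)/\lambda(u)$, and take $\mathcal S=\{y_0\le u,\ 0\le y_1\le y_2\}$. For $t\ge0$ we have $Q_1(t)=\Phi(u+\beta t)\Phi(-t)$, whose logarithmic derivative $\beta\lambda(u+\beta t)-\lambda(-t)$ is negative for $t>0$. So MSR chooses $a_1=0$ and succeeds with probability $\Phi(u)$, which tends to $0$ as $u\to-\infty$. The decision $(t,t)$ succeeds with probability tending to $1$ as $t\to\infty$. ∎

### 3.3 Uniform Rehearsal

In the first example, MSR counts on later values that are infeasible. In the second, it neglects later values that are feasible but rare. Both errors are removed by drawing each later $A_j$ independently and uniformly from a bounded range $\Delta_j$.

We call the resulting myopic policy *uniform rehearsal* (UR). It retains retrospective inference and the one-dimensional search of MSR, and changes only how later actionable variables are simulated. Scoring a move by random completions is an old idea in game playing [Abramson, 1990]. Our contribution is its analysis.

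## 4 Theoretical Analysis

In this section, we bound the worst-case ratio between a benchmark and the success probability of a myopic policy. Table 1 summarizes the results, and the proofs are in the appendix.

| Rule | Ranges | Benchmark | Ratio for $M=2$ | Lower bound | Upper bound |
|---|---|---|---|---|---|
| MSR | $\mathbb R$ | $\mathrm{OPT}^\circ$ | $e$ | $e^{(M-1)(M-2)/2+1}$ | $e^{M(M-1)/2}$ |
| UR | bounded | $\mathrm{OPT}$ | $e$ | $M!$ | $(e^2M\log(eM))^{M-1}$ |

Table 1: Worst-case ratios under the assumptions of Theorem 1 (MSR) and Theorem 3 (UR).

**Analysis of MSR.** The discount is enough to rule out the unbounded loss of Proposition 1 when the ranges are unrestricted.

**Theorem 1.** *Consider a convex instance with unconfounded Gaussian actionable variables and $\Delta_m=\mathbb R$ for all $m$. If the unaltered system succeeds with positive probability, then*
$$J(\mathrm{MSR})\ \ge\ e^{-M(M-1)/2}\ \mathrm{OPT}^\circ .$$

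The benchmark may adapt to every observation, and the factor does not depend on how rarely the unaltered system succeeds. The quadratic exponent comes from adding up a separate loss for each stage. The next theorem shows that nearly all of these losses can occur together.

**Theorem 2.** *Let $N=(M-1)(M-2)/2+1$, and let $\pi_0$ be the single decision that sets every actionable variable to its natural mean. There are linear Gaussian instances satisfying the assumptions of Theorem 1, with polyhedral $\mathcal S$ and no observations, with the following properties.*

*(a) For every $\delta>0$, one of them has $J(\mathrm{MSR})\le e^{-N+\delta}J(\pi_0)$.*

*(b) For every fixed $p\in(0,1)$, one of them has $J(\pi_0)=p$ and $J(\mathrm{MSR})\le e^{-M^2/2+O(M\log M)}$.*

The decision $\pi_0$ incurs no discount. Theorem 1 is therefore exact for $M=2$, and its leading exponent $M^2/2$ is sharp. Theorem 2 does not contradict the theorems of Tao *et al.* [2025]. It shows that they cannot be strengthened to say that MSR always succeeds at least as often as the best single decision.

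**Analysis of uniform rehearsal.** UR needs neither a discount nor any assumption on the natural behavior of the actionable variables.

**Theorem 3.** *Consider a convex instance with bounded ranges in which uniformly random alterations succeed with positive probability. Then*
$$J(\mathrm{UR})\ \ge\ \big(e^2(M-1)\log(eM)\big)^{-(M-1)}\ \mathrm{OPT}.$$
*For $M=2$, moreover, $J(\mathrm{UR})\ge\mathrm{OPT}/e$.*

The proof carries one inequality through all stages, along a history that interpolates between those of UR and a competing policy. Each alteration weakens the inequality by a controlled amount. An observation does not weaken it at all, whatever its dimension (Lemma 1).

**Limits of myopic rehearsal.** A more carefully shaped rehearsal distribution cannot do much better.

**Theorem 4.** *Fix the ranges and rehearsal densities $\nu_m(a_{m+1},\dots,a_M\mid a_1,\dots,a_m)$ for $m<M$. Suppose that these are positive and continuously differentiable in $a$ near a common interior point of $\prod_m\Delta_m$. For every $\delta\in(0,1)$, there are a convex linear Gaussian instance without observations and a single decision $\pi_1$ such that every myopic policy $\hat\pi$ for $\nu$ satisfies*
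$$J(\pi_1)\ \ge\ (1-\delta)\max\{M!,e\}\ J(\hat\pi)>0 .$$

Among such rules, UR is thus exactly optimal for two stages. For general $M$, it is optimal up to a factor $(e^3\log(eM))^M$, so the best worst-case ratio is $M^{(1+o(1))M}$. The Gaussian instances in Theorem 4 have small success probabilities. With one exponential noise term, the same ratio occurs with $J(\pi_1)=1$.

## 5 Worst-Case Instances

In this section, we present the constructions behind Theorems 2 and 4.

**The instance for MSR.** Fix $u_0\in\mathbb R$ and a small $\eta>0$. Let the $A_m\sim\mathcal N(0,\sigma_m^2)$ and $\epsilon_0\sim\mathcal N(0,1)$ be independent, with
$$\sigma_m=\eta^{2(M-m)+1}\ \ (m<M),\qquad \sigma_M=1/\eta,\qquad r_j=\sigma_{j-1}/\eta\ \ (3\le j\le M).$$
The outcomes are $Y_m=A_m$ for $1\le m\le M$, and $Y_0=A_1+\dots+A_{M-1}+\epsilon_0$. The desired region is
$$y_0\le u_0,\qquad 0\le y_2\le y_1,\qquad 0\le y_j\le y_{j-1}+r_jy_{j-2}\quad(3\le j\le M). \tag{4}$$
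Alterations that meet the constraints succeed with probability $\Phi(u_0-a_1-\dots-a_{M-1})$, so $a=0$ is optimal. MSR nevertheless raises $a_m$, because this widens the windows into which the later variables must fall. The scales are separated so that the widening bought at one stage is negligible at the next. Every stage before the last therefore pays for it again.

For small $\eta$, the choices of MSR are bounded (Appendix C), so restricting to sufficiently large bounded ranges does not change them. With $\Phi(u_0)=0.99$, UR then succeeds with probability at least $M^{-(1+o(1))M}$ on an instance where MSR achieves $e^{-(1/2+o(1))M^2}$.

**The instance for a general rehearsal distribution.** Fix $\alpha\in(0,1)$ and $u\in\mathbb R$. Let $a^\circ$ be the interior point in Theorem 4, and write $a=a^\circ+\rho x$. Choose $\rho>0$ so small that the cube $x\in[0,1]^M$ is feasible and $|\partial\log\nu_m/\partial x_j|\le\alpha/2$ on it for all $m,j$.

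Put $c_m=\log(M-m+1)$ if $M\ge3$, and $(c_1,c_2)=(1,0)$ if $M=2$. With $\epsilon_0\sim\mathcal N(0,1)$, let
$$Y_m=x_m,\qquad Y_0=\epsilon_0-\frac{1-\alpha}{\lambda(u)}\sum_mc_mx_m,\qquad \mathcal S=\{y_0\le u,\ 0\le y_1\le\dots\le y_M\le1\}. \tag{5}$$
Raising $x_m$ improves $Y_0$ but leaves less room for later variables. The second effect outweighs the first at every stage $m<M$. A myopic policy therefore stays at $0$, while the optimum is at $(1,\dots,1)$.

## 6 Related Work

Rehearsal was proposed by Zhou [2022] and formalized by Qin *et al.* [2023]. Later work treats optimal single decisions [Du *et al.*, 2025a], long-term targets [Du *et al.*, 2025b], order-based models [Y.-X. Tao *et al.*, 2026], and non-parametric models [Du *et al.*, 2026]. L. Tao *et al.* [2026] measure the influence of a variable through maximum expected utility. The multi-stage formulation and MSR are due to Tao *et al.* [2025]. To our knowledge, no approximation ratio for MSR was previously known.

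Myopic rehearsal is a rollout algorithm, and it is classical that rollout does at least as well as its base policy [Tesauro and Galperin, 1996; Bertsekas *et al.*, 1997]. That comparison yields no ratio here, since the base policy may succeed arbitrarily rarely. Stronger results exist for particular problems, such as knapsack [Mastin and Jaillet, 2015]. Laidlaw *et al.* [2023] observed that acting greedily on the values of the uniformly random policy is often optimal in benchmarks. Theorems 3 and 4 give the worst case of that rule in convex models. Log-concavity of value functions is known in stochastic reachability [Vinod and Oishi, 2021].

Without observations, our question concerns maximizing the marginals of a log-concave function one coordinate at a time. The one-stage factor $e^k$ in Appendix B is of the same kind as the inequalities of Fradelizi [1997] and Bobkov and Madiman [2011], and the scaling argument behind it is classical. The closest analogues of our overall bounds are discrete. Greedy selection approximates the maximum volume of $k$ vectors within $k!$ [Çivril and Magdon-Ismail, 2009]. It approximates the mode of a distribution on $k$-sets within $(k!)^2$ in the strongly Rayleigh case, and within $2^{O(k^2)}$ when the generating polynomial is log-concave [Anari *et al.*, 2021]. Those results involve neither continuous decisions in a fixed order nor a competitor that adapts to random observations.

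## 7 Conclusion

We have determined the price of myopia in convex linear rehearsal models, exactly for two stages and to leading order in the exponent for many stages. Under the assumptions of Theorem 1, it is $e^{(1/2+o(1))M^2}$ for MSR against the discounted optimum. Under those of Theorem 3, it is $M^{(1+o(1))M}$ for uniform rehearsal against the true optimum, and no smooth rehearsal distribution fixed in advance improves this order. Gaps of $e^{M-2}$ and $(O(\log M))^M$, respectively, remain between our bounds. Our guarantees do not cover sampling error, model error, or a choice among several actionable variables at one stage.

## Appendix A: Value Functions

We use two classical results [Gardner, 2002].

- *Prékopa–Leindler inequality.* Let $\gamma\in(0,1)$ and let $f,f_0,f_1\ge0$ be measurable on $\mathbb R^n$. If $f((1-\gamma)x+\gamma x')\ge f_0(x)^{1-\gamma}f_1(x')^\gamma$ for all $x,x'$, then $\int f\ge(\int f_0)^{1-\gamma}(\int f_1)^\gamma$.
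- *Prékopa's theorem.* Integrating a log-concave function over some of its coordinates gives a log-concave function.

Since $C$ has full row rank, an invertible linear map takes $\epsilon$ to a pair $(\xi,w)$ with $\xi=C\epsilon$. Let $p$ be the log-concave density of this pair. The outcome is an affine function $y(o,a,w)$, so
$$g(o,a)=\int p(o-Ba-b,\,w)\ \mathbf 1\big(y(o,a,w)\in\mathcal S\big)\,dw$$
is log-concave in $(o,a)$.

Under a policy, $a$ is a function of $o$. The map $o\mapsto\xi=o-Ba(o)-b$ shifts each block $o_m$ by a function of the earlier blocks, so it is a bijection that preserves Lebesgue measure. Hence $J(\pi)=\int g(o,a(o))\,do$. Likewise, a success probability conditional on the first $m$ observations is the integral of $g$ over the later observations, divided by the density of $(\xi_1,\dots,\xi_m)$. That density is finite and does not depend on $a_m$. We use this version of the conditional probability in Eq. (3).

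A *history* $h$ is a prefix of $(o_1,a_1,\dots,o_M,a_M)$ with feasible alterations. For histories $h,h'$ of equal length, write
$$h_\gamma=(1-\gamma)h+\gamma h'.$$
Each value function $X$ below equals $g$ on complete histories, and satisfies $X(h)=\int X(h,o)\,do$ when an observation comes next. When an alteration comes next, we set
$$F(h)=\int F(h,a)\,q(a)\,da,\qquad U(h)=U(h,\hat a),\qquad V(h)=V(h,\pi(h)).$$
Here $\hat a=\hat a(h)$ is the myopic choice and $\pi$ is a competing policy. For UR, we rescale every range to $[0,1]$ and let $q$ be the uniform density. For MSR, we use $z_m$ in place of $a_m$, which is an affine change of coordinates on histories, and let $q=\varphi$.

In both cases, $F$ is log-concave and $\hat a$ maximizes $F(h,\cdot)$. Backward induction gives $F\le U$. All values are bounded by the density of the observations made so far, so they are finite. At the empty history, $F$, $U$ and $V$ are the success probabilities of the rehearsed process, the myopic policy and $\pi$, respectively.

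**Lemma 1.** *Let $\gamma\in(0,1)$ and $c>0$. Let $x,v,f,\tilde f\ge0$ be integrable on $\mathbb R^n$, with $f=0$ wherever $x=0$. If*
$$x(o)^\gamma\,\tilde f\big((1-\gamma)o+\gamma o'\big)\ge c\,v(o')^\gamma f(o)\quad\text{for all }o,o',$$
*then $(\int x)^\gamma\int\tilde f\ge c\,(\int v)^\gamma\int f$.*

*Proof.* We may assume $\int v>0$. Let $f_0=(f/x^\gamma)^{1/(1-\gamma)}$ where $x>0$, and $f_0=0$ elsewhere. The Prékopa–Leindler inequality gives $\int\tilde f\ge c(\int f_0)^{1-\gamma}(\int v)^\gamma$. Hölder's inequality gives $\int f=\int f_0^{1-\gamma}x^\gamma\le(\int f_0)^{1-\gamma}(\int x)^\gamma$. Combining the two proves the claim. ∎

**Lemma 2.** *Suppose that $F(h)>0$ and an observation comes next. For almost every $o$, either $F(h,o)>0$ or $g$ vanishes on all completions of $(h,o)$.*

*Proof.* The completions of $h$ on which $g>0$ form a convex set $K$ of positive volume. Let $D$ be its projection onto the next observation. Every interior point $o$ of $D$ is the projection of an interior point of $K$, so $F(h,o)>0$. Outside $D$ the second alternative holds, and the boundary of $D$ has measure zero. ∎

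## Appendix B: Proof of Theorem 1

We work in standardized coordinates and continue to write $a$ for an alteration. Define another value function by
$$W(h)=\sup_a e^{-a^2/2}\,W(h,a)$$
at alterations. It is finite, and it is log-concave and hence measurable. Backward induction shows that $W(\emptyset)\ge\mathrm{OPT}^\circ$, and that $W(h)=0$ implies $F(h)=0$.

**Step 1: an interpolation inequality.** Fix $\gamma\in(0,1)$. We claim that, for histories $h,h'$ of equal length with $k$ alterations remaining,
$$W(h)^\gamma F(h_\gamma)\ \ge\ (1-\gamma)^k\,W(h')^\gamma F(h). \tag{6}$$
For complete histories, this follows from the log-concavity of $g$. Lemma 1 carries it backwards across an observation.

At an alteration, fix $a'$ and put $a_\gamma=(1-\gamma)a+\gamma a'$. The log-concavity of $\varphi$ gives $e^{-\gamma a^2/2}\varphi(a_\gamma)\ge e^{-\gamma a'^2/2}\varphi(a)$. Multiply this by Eq. (6) for $(h,a)$ and $(h',a')$, and use $e^{-a^2/2}W(h,a)\le W(h)$ to obtain
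$$W(h)^\gamma\,\varphi(a_\gamma)F(h_\gamma,a_\gamma)\ \ge\ (1-\gamma)^{k-1}\big[e^{-a'^2/2}W(h',a')\big]^\gamma\varphi(a)F(h,a).$$
Integrate over $a$, using $da_\gamma=(1-\gamma)\,da$, and take the supremum over $a'$. This proves Eq. (6).

**Step 2: the loss at one stage.** Suppose that $F(h)>0$, an alteration comes next, and $k$ further alterations follow it. Apply Eq. (6) to $(h,\hat a)$ and $(h,a')$. Since $F(h,\hat a)$ is positive and maximal,
$$W(h,\hat a)\ge(1-\gamma)^{k/\gamma}\,W(h,a').$$
Letting $\gamma\to0$ and taking the supremum over $a'$ gives $W(h,\hat a)\ge e^{-k}W(h)$.

**Step 3: induction.** We show that $U(h)\ge e^{-k(k-1)/2}W(h)$ whenever $F(h)>0$ and $k$ alterations remain. This is clear for $k=0$. At an alteration, it follows from Step 2 and the induction hypothesis at $(h,\hat a)$, because $(k-1)+(k-1)(k-2)/2=k(k-1)/2$.

At an observation, Lemma 2 shows that for almost every $o$, either the induction hypothesis applies or $W(h,o)=0$. We may therefore integrate over $o$. The empty history has $F(\emptyset)>0$ and $k=M$, which gives the theorem. ∎

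## Appendix C: Proof of Theorem 2

Consider the instance in Eq. (4). It satisfies the assumptions of Theorem 1, and $J(\pi_0)=\Phi(u_0)$. Each $Q_m$ is upper semicontinuous and tends to $0$ at infinity, so its maximum is attained.

For $1\le m<M$, let $n_m=\max\{M-m-1,1\}$, so that $\sum_mn_m=N$. Define $t_m>0$ and $u_m$ recursively by
$$t_m\,\lambda(u_m)=n_m,\qquad u_m=u_{m-1}-t_m. \tag{7}$$
The function $t\lambda(u_{m-1}-t)$ increases from $0$ to $\infty$. Thus $t_m$ is well defined, and it is the unique maximizer of $t^{n_m}\Phi(u_{m-1}-t)$ on $t>0$. Since $n_m$ is nonincreasing and $\lambda(u_m)$ is strictly increasing in $m$, we have $t_1>t_2>\cdots$. Put $t_0=\infty$.

**Step 1: the choices of MSR.** We show by induction on $m<M$ that $a_m\to t_m$ as $\eta\to0$. The earlier choices meet their constraints, because they have positive scores. Fix $t\in(0,t_{m-1})$. For small $\eta$, the choice $a_m=t$ meets its own constraint.

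Suppose first that $m\le M-2$. In the integral defining $Q_m(t)$, substitute $a_{m+1}=\sigma_{m+1}w$ and $a_j=r_{m+2}x_j$ for $j\ge m+2$. The remaining constraints become
$$0\le\sigma_{m+1}w\le t+o(1),\qquad 0\le x_{m+2}\le t+\eta w,$$
$$0\le x_{m+3}\le x_{m+2}+r_{m+3}\eta w,\qquad 0\le x_j\le x_{j-1}+r_jx_{j-2}\quad(j>m+3),$$
where indices above $M$ are omitted. All $r_j$ and $\sigma_{m+1}$ tend to $0$. So the indicator of this region converges almost everywhere to that of
$$\{w\ge0,\ \ t\ge x_{m+2}\ge\dots\ge x_M\ge0\}.$$

For $j\ge m+2$ we have $r_{m+2}/\sigma_j\le\eta$, so the Gaussian factor $\exp(-r_{m+2}^2x_j^2/2\sigma_j^2)$ tends to $1$. The probability that $Y_0\le u_0$ tends to $\Phi(u_{m-1}-t)$. The constraints force $0\le x_j\le2^M(t+w)$, and $w$ has density $\varphi$, so dominated convergence applies. The limiting region in $x$ has volume $t^{n_m}/n_m!$. Hence, for constants $K_\eta>0$ independent of $t$,
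$$K_\eta\,Q_m(t)\ \longrightarrow\ t^{n_m}\,\Phi(u_{m-1}-t). \tag{8}$$

For $m=M-1$, the only remaining constraint is $0\le A_M\le t+o(1)$. It has probability $\eta(t+o(1))/\sqrt{2\pi}$, so Eq. (8) holds again.

By Eq. (8), for each small $\tau>0$ we eventually have $Q_m(t_m)>Q_m(t_m\pm\tau)$. Since $Q_m$ is log-concave, all its maximizers then lie within $\tau$ of $t_m$. This completes the induction. At stage $M$, MSR chooses a value that meets the last constraint. Therefore $J(\mathrm{MSR})\to\Phi(u_{M-1})$.

**Step 2: the total loss.** Using $\lambda'>-1$ and Eq. (7),
$$\log\frac{\Phi(u_0)}{\Phi(u_{M-1})}=\sum_{m<M}\int_{u_m}^{u_{m-1}}\lambda(s)\,ds\ \ge\ N-\frac12\sum_{m<M}t_m^2. \tag{9}$$

For (a), note that $t_m\le M/\lambda(u_0)$, which tends to $0$ as $u_0\to-\infty$. Choose $u_0$ sufficiently negative, and then $\eta$ sufficiently small.

For (b), let $u_0=\Phi^{-1}(p)$. The monotonicity of $t_m$ gives $-u_m\ge mt_m-u_0$. Since $\lambda(u_m)>-u_m$, we obtain $t_m(mt_m-u_0)\le n_m\le M$. Together with $u_0t_m\le(u_0^2+mt_m^2)/2$, this yields $t_m^2/2\le(M+u_0^2/2)/m$. The right side of Eq. (9) is therefore at least
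$$N-(M+u_0^2/2)(1+\log M).$$
Taking $\eta$ sufficiently small finishes the proof. ∎

## Appendix D: Proof of Theorem 3

Fix a competing policy $\pi$ and $\theta\in(0,1)$. Put
$$\gamma_k=(1-\theta)^k,\qquad \kappa_0=1,\qquad \kappa_{k+1}=\theta\,\kappa_k^{1-\theta}.$$

**Step 1: an inequality that spans all stages.** We claim that, for histories $h,h'$ of equal length with $k$ alterations remaining,
$$U(h)^{\gamma_k}F(h_{\gamma_k})\ \ge\ \kappa_k\,V(h')^{\gamma_k}F(h). \tag{10}$$
For $k=0$, both sides equal $g(h)g(h')$. An observation is always followed by an alteration, so at an observation we have $\gamma_k<1$. Since $F\le U$, Lemma 1 carries Eq. (10) backwards across it.

Now suppose that an alteration comes next and $k$ further alterations follow it. Write $\gamma=\gamma_k$ and $\gamma'=\gamma_{k+1}$. We may assume $F(h)>0$, so that $F(h,\hat a)>0$. Let $\bar a=(1-\gamma)\hat a+\gamma\pi(h')$. The induction hypothesis for $(h,\hat a)$ and $(h',\pi(h'))$ reads
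$$U(h)^\gamma\,\frac{F(h_\gamma,\bar a)}{F(h,\hat a)}\ \ge\ \kappa_k\,V(h')^\gamma. \tag{11}$$
Observe that $h_{\gamma'}=(1-\theta)h_\gamma+\theta h$. Therefore
$$
\begin{aligned}
F(h_{\gamma'})&\ \ge\ \theta\int_0^1F\big(h_{\gamma'},(1-\theta)\bar a+\theta a\big)\,da\\
&\ \ge\ \theta\,F(h_\gamma,\bar a)^{1-\theta}\int_0^1F(h,a)^\theta\,da\\
&\ \ge\ \theta\left(\frac{F(h_\gamma,\bar a)}{F(h,\hat a)}\right)^{1-\theta}F(h).
\end{aligned}
$$
The first line restricts the integral to a subinterval of $[0,1]$, and the second uses log-concavity. The third uses the myopic choice, since $F(h,a)\le F(h,\hat a)$ implies $F(h,a)^\theta\ge F(h,a)/F(h,\hat a)^{1-\theta}$. Multiplying by $U(h)^{\gamma'}$ and applying Eq. (11) gives Eq. (10) for $k+1$.

**Step 2: the first stage.** Let $n=M-1$, and let $o_1$ satisfy $F(o_1)>0$. Apply Eq. (10) to $h=(o_1,\hat a)$ and $h'=(o_1,\pi(o_1))$. Here $F(h)>0$ and $F(h_{\gamma_n})\le F(h)$, so
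$$U(o_1)\ge e^{-L}\,V(o_1),\qquad L=\frac{\log(1/\kappa_n)}{\gamma_n}=\log\frac1\theta\ \sum_{k=1}^n(1-\theta)^{-k}.$$
For almost every other $o_1$, Lemma 2 gives $V(o_1)=0$. Integrating over $o_1$ and taking the supremum over $\pi$ yields $J(\mathrm{UR})\ge e^{-L}\,\mathrm{OPT}$.

**Step 3: the choice of $\theta$.** For $M=2$, we have $L=\log(1/\theta)/(1-\theta)$, which tends to $1$ as $\theta\to1$.

In general, take $\theta=1/(n\log(eM))$. For $k\le n$,
$$(1-\theta)^{-k}\le\frac1{1-n\theta}=1+\frac1{\log M}.$$
Also $\log(1/\theta)\le2\log M$. Hence $L\le n(\log(1/\theta)+2)$, which is the stated bound. ∎

## Appendix E: Proof of Theorem 4

Consider the instance in Eq. (5), and define on the cube
$$f(x)=\Phi\Big(u+\frac{1-\alpha}{\lambda(u)}\sum_jc_jx_j\Big).$$
The success probability is $f(x)$ if $0\le x_1\le\dots\le x_M\le1$, and zero otherwise. Since $\lambda$ decreases, $\partial_j\log f\le(1-\alpha)c_j$ on the cube.

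We show that a myopic policy chooses $x_m=0$ for each $m<M$. Suppose that $x_1=\dots=x_{m-1}=0$, and let $k=M-m$. Let $G(t,s)$ be the value of $f\nu_m$ at $x=(0,\dots,0,t,s_1,\dots,s_k)$. Up to a positive constant, the score of $x_m=t$ is
$$Q(t)=\int_{t\le s_1\le\dots\le s_k\le1}G(t,s)\,ds\qquad(0\le t<1),$$
and it is zero for other $t$. It suffices to prove $Q(t)<Q(0)$ for $0<t<1$.

**The case $M\ge3$.** Put $c=c_m=\log(k+1)>\frac12$. Since $c_j\le c$ for $j\ge m$, every partial derivative of $\log G$ is at most $(1-\alpha)c+\alpha/2\le c$. Hence
$$D=G\,e^{-c(t+s_1+\dots+s_k)}$$
is nonincreasing in each coordinate. In the variables $w_0=e^{ct}$ and $w_i=e^{cs_i}$,
$$Q(t)=c^{-k}\,w_0\int_{w_0\le w_1\le\dots\le w_k\le k+1}D\ dw_1\cdots dw_k.$$
The increasing affine bijection from $[w_0,k+1]$ onto $[1,k+1]$ moves no point upwards. Applying it to all coordinates therefore does not decrease $D$. Accounting for its Jacobian gives
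$$Q(t)\ \le\ w_0\Big(\frac{k+1-w_0}{k}\Big)^kQ(0)\ <\ Q(0).$$
The last step is the AM–GM inequality for $k+1$ numbers that have mean $1$ and are not all equal.

**The case $M=2$.** Here $\partial_t\log G\le1-\alpha/2$ and $|\partial_s\log G|\le\alpha/2$. The map $s\mapsto s'=(s-t)/(1-t)$ takes $[t,1]$ onto $[0,1]$ and moves each point by at most $t$. So $G(t,s)\le e^tG(0,s')$, and
$$Q(t)\le(1-t)e^t\,Q(0)<Q(0).$$

**The ratio.** Since $c_M=0$, every myopic policy succeeds with probability $\Phi(u)$. Let $\pi_1$ be the decision $x=(1,\dots,1)$, and put
$$R=(1-\alpha)\sum_jc_j=(1-\alpha)\log\max\{M!,e\}.$$
Using $\lambda'>-1$,
$$\log\frac{J(\pi_1)}{J(\hat\pi)}=\int_u^{u+R/\lambda(u)}\lambda(s)\,ds\ \ge\ R-\frac{R^2}{2\lambda(u)^2}.$$
Taking $\alpha$ small and then $u$ sufficiently negative proves the theorem.

For the variant with exponential noise, let $\epsilon_0$ be standard exponential, and replace the condition on $Y_0$ by $\epsilon_0\ge(1-\alpha)\sum_jc_j(1-x_j)$. Then $\partial_j\log f=(1-\alpha)c_j$ on the cube, and the same argument gives $J(\pi_1)=1$ and $J(\hat\pi)=e^{-R}$. ∎
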